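\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsthm,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Pst}{\mathcal{P}_{s,t}}
\newcommand{\lgc}{\mathsf{LGC}}
\newcommand{\nrm}[1]{\lVert #1\rVert_\infty}
\newcommand{\KL}[2]{D(#1\,\Vert\,#2)}
\newcommand{\QED}{\hfill\ensuremath{\square}}

\title{The Exact Minimax Risk for Local Glivenko-Cantelli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen, Kontorovich and Weiss showed that the Empirical Mean Estimator (EME) is nearly minimax over the Local Glivenko-Cantelli classes $\Pst$. Their lower bound loses logarithmic factors and holds for a restricted range of sample sizes $n$. We determine the minimax risk up to universal constants for all $s,t,n$, and more generally for every solid, permutation-invariant family. One estimator without tuning parameters attains it on all of these families, whereas the EME does not. When $s\to\infty$ and $es\le t=o(n)$, we also find the exact constant. The EME is then asymptotically minimax if and only if $t\log(t/s)/\sqrt{sn}\to0$, and it loses a factor of exactly $2$ if and only if this quantity tends to infinity. We also remove the decay assumption from their theorem on learnable families.
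\end{abstract}

\section{Introduction}

In the \emph{local Glivenko-Cantelli} problem of \citet{CK}, a sequence $p\in[0,1]^\N$ defines the product measure $\bigotimes_j\operatorname{Bernoulli}(p_j)$, from which $n$ independent samples $X^{(1)},\dots,X^{(n)}$ are drawn. The EME $\hat p=\frac1n\sum_iX^{(i)}$ has risk
\[
\Delta_n(p):=\E\nrm{\hat p-p}.
\]
This risk is governed by two functionals. With $\dot x:=\min\{x,1-x\}$, and with $\pi$ ranging over the permutations of $\N$, they are
\[
S(p):=\inf_\pi\sup_j\,\dot p_{\pi(j)}\log(j+1),
\qquad
T(p):=\inf_\pi\sup_j\frac{\log(j+1)}{\log(1/\dot p_{\pi(j)})}.
\]
Let $\lgc:=\{p\in[0,1]^\N:T(p)<\infty\}$. By \citet{CK}, in the two-sided form used by \citet{CKW},
\begin{equation}\label{eq:lgc}
p\in\lgc\iff\Delta_n(p)\to0\iff\sum_j\dot p_j^{\,n}<\infty\text{ for some }n.
\end{equation}
\citet[Theorem 1]{BV} found the order of $\Delta_n$ at every $n$. Suppose that $\frac12\ge p_j\downarrow0$. If $p_j\le\frac1{2nj}$ for all $j$, then $\Delta_n(p)\asymp\frac1n\wedge\sum_jp_j$. Otherwise,
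\begin{equation}\label{eq:BV}
\Delta_n(p)\asymp1\wedge\sup_j\left(\sqrt{\frac{p_j\log(j+1)}n}\ \vee\ \frac{\log(j+1)}{n\log\big(2+\frac{\log(j+1)}{np_j}\big)}\right).
\end{equation}

\citet{CKW} asked whether other estimators can do better. By an \emph{estimator} we mean a Borel map $\tilde p$ from samples to $[0,1]^\N$. A family $\calP\subset[0,1]^\N$ is \emph{learnable} if some estimator has $\E\nrm{\tilde p-p}\to0$ at each $p\in\calP$. The minimax risk and the worst-case risk of the EME are
\[
R_n(\calP):=\inf_{\tilde p}\sup_{p\in\calP}\E\nrm{\tilde p-p},
\qquad
\Delta_n(\calP):=\sup_{p\in\calP}\Delta_n(p).
\]
Their Theorem 1 says that a learnable family lies in $\lgc$ if it is closed under coordinatewise reflections about $\frac12$ and each of its members satisfies $\dot p_j\to0$. Their Theorem 2 concerns
\[
\Pst:=\{p:S(p)\le s,\ T(p)\le t\}.
\]
With $\ell:=\log(t/s)$, it states that
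\begin{equation}\label{eq:old}
R_n(\Pst)\gtrsim1\wedge\left(\sqrt{\frac sn}\ \vee\ \frac tn\Big(1+\frac{\ell}{\log\ell}\Big)^{-1}\right)
\qquad\text{when }\ \frac{c'\log n}n\le\frac st\le\frac1e,
\end{equation}
subject to one more condition on $n$. They left open whether the logarithmic factor and the restrictions on $n$ can be removed, and how far the decay assumption can be relaxed.

\paragraph{Our contributions.}
Our main results replace the lower bound \eqref{eq:old} by the minimax risk itself. Theorem~\ref{thm:rate} and Corollary~\ref{cor:st} give its order for all parameters, together with an adaptive estimator. The logarithmic loss in \eqref{eq:old} can be removed, but the resulting bound is still not tight, and it fails without a restriction on $n$. Theorem~\ref{thm:const} gives the exact constant in the high-dimensional regime and locates the threshold at which the EME stops being asymptotically minimax. On the qualitative side, Theorem~\ref{thm:learn} gives necessary and sufficient conditions that do not assume decay.

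\paragraph{Related work.}
\citet{DDH} proved that separable families are learnable and that learnability is preserved by countable unions, which settles a conjecture of \citet{CKW}. The sufficiency half of Theorem~\ref{thm:learn}(b) also follows from their results. Correlated coordinates are treated by \citet{BCK}, and the multinomial model by \citet{CKL}. \citet{KCG} found sharp constants for sup-norm \emph{testing} of counts, with a Gaussian and a Poissonian regime analogous to ours. We know of no earlier improvement of \eqref{eq:old}.

Several of our tools are borrowed. Random reflections, and step profiles with one raised coordinate, come from \citet{CKW}. The passage from step profiles to $\Delta_n$ by summing Chernoff bounds follows \citet{BV}. Our adaptive estimator is a variant of the held-out estimator of \citet{JM}. The principle that exact sup-norm constants solve a deterministic recovery problem appears in \citet{Don} and \citet{KN}. Lower bounds against a learner who knows the parameter up to a permutation are familiar from compound decision theory and competitive estimation \citep{GR,OS}.

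\paragraph{Notation.}
Logarithms are natural, $[d]=\{1,\dots,d\}$, and $\wedge,\vee$ denote minimum and maximum. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise, and $a\sim b$ means $a/b\to1$. We write
\[
\KL xq:=x\log\frac xq+(1-x)\log\frac{1-x}{1-q},
\qquad
f_n(q):=\P\big(\operatorname{Binomial}(n,q)\ge n/2\big).
\]
The set of all rearrangements of $p$ is denoted by $[p]$. A family $\calP$ is \emph{permutation-invariant} if $[p]\subset\calP$ for all $p\in\calP$. It is \emph{strongly symmetric} if it contains, with each $p$, every $q$ such that $\dot q_j=\dot p_j$ for all $j$. It is \emph{solid} if it contains, with each $p$, every $q$ such that $\dot q_j\le\dot p_j$ for all $j$. Each $\Pst$ is solid and permutation-invariant.

\section{Main Results}

We begin with the question of which sequences can be learned at all.

\begin{theorem}[Learnability without decay]\label{thm:learn}
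\leavevmode
\begin{enumerate}
\item[(a)] A sequence $p$ belongs to some learnable, strongly symmetric family if and only if, for every $\eps>0$, there is an $n$ with $\sum_{j:\,\dot p_j\le1/2-\eps}\dot p_j^{\,n}<\infty$.
\item[(b)] A permutation-invariant family is learnable if and only if each of its members converges or belongs to $\lgc$.
\item[(c)] $R_n([p])\to0$ if and only if $p$ is constant or belongs to $\lgc$.
\end{enumerate}
\end{theorem}

\paragraph{Remark.}
By (a) and \eqref{eq:lgc}, Theorem 1 of \citet{CKW} holds when decay is replaced by the requirement that $\frac12$ is not a limit point of any member. Part (c) characterizes the family that serves as the example in their Theorem 3.

\medskip
We turn to rates. Define
\[
\rho(p):=\sup_j\dot p_j,\qquad
F_n(p):=1\wedge\sum_jf_n(\dot p_j),\qquad
\Gamma_n(p):=\Delta_n(p)\wedge\big(\rho(p)+F_n(p)\big).
\]
The quantity $\rho+F_n$ bounds the risk of rounding the EME to $\{0,1\}^\N$. The next theorem shows that the better of these two bounds is achievable at every $p$ and cannot be improved.

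\begin{theorem}[Minimax rate]\label{thm:rate}
There is an estimator $p^*$ such that $\E\nrm{p^*-p}\le14\,\Gamma_n(p)$ for all $p\in[0,1]^\N$ and $n\ge1$. For every nonempty, solid, permutation-invariant family $\calP$ and every $n\ge1$,
\[
\frac1{128}\sup_{p\in\calP}\Gamma_n(p)\ \le\ R_n(\calP)\ \le\ 14\sup_{p\in\calP}\Gamma_n(p).
\]
\end{theorem}

To apply this to $\Pst$, put
\[
u_j:=\frac12\wedge\frac s{\log(j+1)}\wedge(j+1)^{-1/t}.
\]
Since $S\le T/e$, all values $s\ge t/e$ give the same class. For $s\le t/e$, let
\[
\ell:=\log\frac ts,\qquad
\tau:=\frac{t\ell}{\sqrt{sn}},\qquad
\Phi:=1\wedge\left[\sqrt{\frac sn}\left(1+\frac{\tau}{\log(2+\tau^2)}\right)\right].
\]

\begin{corollary}[The classes $\Pst$]\label{cor:st}
For all $s,t>0$ and $n\ge1$, we have $R_n(\Pst)\asymp\Gamma_n(u)$. If $s\le t/e$ and $t\ell\ge1$, then for all $n\ge1$,
\[
R_n(\Pst)\asymp\Phi\wedge\big(s+F_n(u)\big).
\]
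The term $F_n(u)$ can be dropped when $n\ge3\vee8t$. If $s\le t/e$ and $t\ge1$, then $\Delta_n(\Pst)\asymp\Phi$ for all $n\ge1$.
\end{corollary}

\paragraph{Remark.}
The condition $t\ell\ge1$ is implicit in the proof of \eqref{eq:old}, which uses $e^{t\ell}\ge3$ coordinates. In the range of \eqref{eq:old}, with $n\ge2$, we have $1\le t\ell\lesssim sn$, and hence $\Phi\lesssim s$. Thus, by \eqref{eq:tn} below,
\[
R_n(\Pst)\asymp\Phi\gtrsim1\wedge\big(\sqrt{s/n}\vee t/n\big),
\]
which is \eqref{eq:old} without the logarithmic loss. Two examples show that this last expression is not the minimax rate in general.
\begin{itemize}
\item For $s=1$ and $t=\sqrt n$ it equals $1/\sqrt n$, while $R_n(\Pst)\asymp\log n/(\sqrt n\log\log n)$.
\item For $s=n^{-3}$ and $t=1$, which is outside the range of \eqref{eq:old}, it equals $1/n$, while $R_n(\Pst)\asymp n^{-3}$. Here the EME has risk of order $1/n$, so it is far from minimax.
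\end{itemize}

Our last result identifies the constant. For $q\in(0,1)$ and $x\in[0,1]$, let
\[
L(q):=\frac s{\dot q}\wedge t\log\frac1{\dot q},
\qquad
K(x):=\{q\in(0,1):n\KL xq\le L(q)\}.
\]
A member of $\Pst$ can have about $e^{L(q)}$ coordinates equal to $q$. So $K(x)$ may be read as the set of parameters that can produce the empirical mean $x$. Put
\[
\omega:=\sup_x\operatorname{diam}K(x),
\qquad
\nu:=\sup_x\sup_{q\in K(x)}|x-q|.
\]

\begin{theorem}[Exact constant]\label{thm:const}
Let $s$ and $t$ depend on $n$, with $s\le t/e$, $s\to\infty$ and $t/n\to0$.
\begin{enumerate}
\item[(a)] $R_n(\Pst)\sim\omega/2$ and $\Delta_n(\Pst)\sim\nu$.
\item[(b)] All limit points of the ratio $\Delta_n(\Pst)/R_n(\Pst)$ lie in $[1,2]$. The ratio tends to $1$ if and only if $\tau\to0$, and to $2$ if and only if $\tau\to\infty$.
\item[(c)] In the two extreme regimes,
\[
R_n(\Pst)\sim\sqrt{\frac{2s}n}\quad\text{if }\tau\to0\text{ and }\frac ts\to\infty,
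\qquad
R_n(\Pst)\sim\frac{t\ell}{4n\log\tau}\quad\text{if }\tau\to\infty.
\]
\end{enumerate}
\end{theorem}

\paragraph{Remark.}
For $1\le s\le t/e$, Corollary~\ref{cor:st} and \eqref{eq:tn} show that $t/n\to0$ is necessary for the minimax risk to vanish. The upper bound on $R_n$ in (a) is obtained by replacing $\hat p_j$ with the midpoint of a slight enlargement of $K(\hat p_j)$. The matching lower bound rests on Lemma~\ref{lem:inv}: on $[p]$, every estimator pays at least half of the expected largest gap between two parameters that the sample fails to order correctly.

\paragraph{Open problems.}
Theorem~\ref{thm:const} does not cover bounded $s$, where we obtain only the order of the risk. Its estimator also uses $s$ and $t$, and we do not know the best constant that is attainable without them. It would be interesting to extend Theorem~\ref{thm:rate} to permutation-invariant families that are not solid.

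\section{Proofs}

Lemmas~\ref{lem:inv}--\ref{lem:kl} are stated and proved in Section~\ref{sec:aux}.

\subsection{Proof of Theorem~\ref{thm:learn}}

\paragraph{Part (a).}
Suppose that for some $\eps>0$ the series diverges for every $n$. Apply Lemma~\ref{lem:prod} to the singletons $\{j\}$ with $\dot p_j\le\frac12-\eps$, using the values $\dot p_j$ and $1-\dot p_j$. The overlaps are at least $f_n(\dot p_j)\ge\dot p_j^{\,n}$, so the reflections of $p$ do not form a learnable family.

Conversely, suppose that the condition holds. On the family $\{q:\dot q=\dot p\}$, output $\dot p_j$ if $\hat p_j\le\frac12$, and $1-\dot p_j$ otherwise. By Chernoff's bound, for each $\eps>0$ the risk is at most
\[
2\eps+\sum_{j:\,\dot p_j\le1/2-\eps}\big(4\dot p_j(1-\dot p_j)\big)^{n/2}.
\]
The series is finite for large $n$, and it tends to $0$ by dominated convergence.

\paragraph{Part (b).}
If $p\notin\lgc$, there is a $c\in[0,1]$ such that
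\begin{equation}\label{eq:c}
\sum_{j:\,|p_j-c|<\eps}\dot p_j^{\,n}=\infty\qquad\text{for all }\eps>0\text{ and all }n.
\end{equation}
Indeed, otherwise finitely many intervals with convergent series would cover $[0,1]$, and the largest of their exponents would contradict \eqref{eq:lgc}.

Suppose also that $p$ does not converge. Then for some $\eps>0$ there are infinitely many indices $i_1,i_2,\dots$ with $|p_{i_r}-c|\ge3\eps$. List the indices $j$ with $|p_j-c|<\eps$ as $j_1,j_2,\dots$. Apply Lemma~\ref{lem:prod} to the pairs $\{i_r,j_r\}$, whose two entries are either exchanged or left in place. The all-zero and the all-one outcomes on a pair have probabilities that are unaffected by the exchange, and one of these is at least $2^{-n}\dot p_{j_r}^{\,n}$. By \eqref{eq:c}, $[p]$ is not learnable.

For the converse we use a variant of the test in \citet[Theorem 3]{CKW}. The probability that $n\hat p_j=\lfloor n/2\rfloor$ lies between $\dot p_j^{\,n}$ and $2^n\dot p_j^{\lfloor n/2\rfloor}$. By \eqref{eq:lgc} and the Borel--Cantelli lemmas, for large $n$ the number of such $j$ is almost surely finite if $p\in\lgc$, and almost surely infinite otherwise. Output $\hat p$ if it is finite, and $(\hat p_{j\wedge n})_{j\in\N}$ if it is infinite. The latter has risk at most $\sqrt{\log(2n)/(2n)}+\sup_{j>n}|p_j-p_n|$, which tends to $0$ when $p$ converges.

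\paragraph{Part (c).}
Sufficiency is clear, since $\Delta_n$ is constant on $[p]$. Let $p\notin\lgc$ be nonconstant. Take $c$ as in \eqref{eq:c} and $i$ with $p_i\ne c$. Almost surely there are parameters $p_j$ arbitrarily close to $c$ with $\hat p_j=1$, and others with $\hat p_j=0$. Lemma~\ref{lem:inv} gives $R_n([p])\ge|p_i-c|/2$ for all $n$. \QED

\subsection{Proof of Theorem~\ref{thm:rate}}

\paragraph{Step 1: The lower bound.}
Fix $r>R_n(\calP)$ and $p\in\calP$, and put $\eps:=16r$ and $\rho:=\rho(p)$. We show that $\Gamma_n(p)\le128r$. By solidity we may assume that $p=\dot p$.

Suppose first that $\rho>2\eps$. Let $q>0$ be an entry of $p$, and let $J\ge1$ be an integer such that at least $J$ entries are $\ge q$. Since $q/2+\eps<\rho$, these $J$ entries can be chosen so that one of them is also $\ge q/2+\eps$. Hence $\calP$ contains the sequence $p^{(0)}$ that equals $q/2$ on $[J]$ and $0$ elsewhere. For each $k\in[J]$ it also contains the sequence $p^{(k)}$ obtained by raising the $k$th entry of $p^{(0)}$ by $\eps$.

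These $J+1$ sequences are at mutual distance $\eps$. By Markov's inequality, an estimator with risk at most $r$ identifies each of them with error probability at most $2r/\eps=\frac18$. For $k\ge1$, the divergence of the sample law under $p^{(k)}$ from that under $p^{(0)}$ is $\kappa:=n\KL{q/2+\eps}{q/2}$. Their total variation distance is at least $\frac34$, so Pinsker's inequality gives $\kappa\ge\frac98$. Fano's inequality then gives
\[
\tfrac78\log(J+1)\le\kappa+\log2\le\tfrac74\kappa.
\]
By joint convexity and $\KL00=0$,
\begin{equation}\label{eq:count}
n\KL{q+2\eps}q\ge2\kappa\ge\log(J+1).
\end{equation}
In particular, only finitely many entries are $\ge q$. So the positive entries of $p$ can be listed as $q_1\ge q_2\ge\cdots$, and \eqref{eq:count} holds with $(q,J)=(q_j,j)$. By Lemma~\ref{lem:kl}(ii), (iv) and convexity, the corresponding empirical means satisfy
\[
\P(|\hat q_j-q_j|\ge2\lambda\eps)\le2(j+1)^{-\lambda},\qquad\lambda\ge1.
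\]
Summing over $j$ and integrating over $\lambda\ge2$ yields
\[
\Delta_n(p)\le2\eps\Big(2+2\sum_{m\ge2}\frac1{m^2\log m}\Big)\le8\eps=128r.
\]

Now suppose that $\rho\le2\eps=32r$. If $\rho>\frac14$, then $\Gamma_n(p)\le1<128r$. If $\rho\le\frac14$, apply Lemma~\ref{lem:prod} to all singletons, using the values $p_j$ and $1-p_j$. It gives
\[
r\ge\tfrac14\big(1-e^{-F_n(p)/2}\big)\ge F_n(p)/11,
\]
and so $\Gamma_n(p)\le43r$.

\paragraph{Step 2: The estimator.}
For $n=1$ take $p^*=\hat p$, which suffices because $\Delta_1\le\rho+F_1$. For $n\ge2$, let $a=\lfloor n/2\rfloor$ and $b=n-a$. Let $U_j$ be the number of ones in coordinate $j$ of the first $a$ samples, and let $V_j$ be the mean of coordinate $j$ over the other $b$ samples. Form the cells $C_k:=\{j:U_j=k\}$ for $0\le k\le a$. The \emph{pooled estimate} is
\[
\bar p_j:=\limsup_{d\to\infty}\frac1{|C_k\cap[d]|}\sum_{i\in C_k\cap[d]}V_i,\qquad j\in C_k.
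\]
To compute $p^*$, exchange zeros and ones in each coordinate with $\hat p_j>\frac12$, compute the pooled estimate from the modified sample, and reflect those coordinates of the result about $\frac12$.

\paragraph{Step 3: Comparison with $\Delta_n$.}
Put $e_1=\nrm{U/a-p}$ and $e_2=\nrm{V-p}$. Parameters in the same cell differ by at most $2e_1$, so $\nrm{\bar p-p}\le2e_1+e_2$. This holds for every sample and every $p$. Reflecting a set of coordinates in both the sample and $p$ leaves $e_1$ and $e_2$ unchanged. Therefore $\nrm{p^*-p}\le2e_1+e_2$ as well. Jensen's inequality gives $m\Delta_m\le n\Delta_n$ for $m\le n$, and so
\[
\E\nrm{p^*-p}\le2\Delta_a(p)+\Delta_b(p)\le8\Delta_n(p).
\]

\paragraph{Step 4: Comparison with $\rho+F_n$.}
Outside an event of probability at most $F_n(p)$, the reflected coordinates are exactly those with $p_j>\frac12$. Reflecting this fixed set produces a sample from $\dot p$. It therefore suffices to prove that
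\begin{equation}\label{eq:pool}
\E\nrm{\bar p-p}\le14\rho\qquad\text{for }p\in[0,\rho]^\N,\quad0<\rho\le\tfrac12.
\end{equation}
Let $\xi_k$ be the upper limit, as $d\to\infty$, of the absolute value of the average of $V_i-p_i$ over $C_k\cap[d]$. Set $\xi_k=0$ if $C_k$ is empty. Then $\nrm{\bar p-p}\le\rho+\max_k\xi_k$.

Put $N_k=|C_k|$, $\lambda_k=\E N_k$ and $\gamma=2b\rho$. If $\lambda_k=\infty$, then $C_k$ is almost surely infinite, and $\xi_k=0$ almost surely by the strong law, since $V$ is independent of $U$. So only the $k$ with $0<\lambda_k<\infty$ matter. The ratio of consecutive binomial probabilities gives
\begin{equation}\label{eq:ratio}
\lambda_{k+1}\le\frac{a-k}{k+1}\cdot\frac\rho{1-\rho}\,\lambda_k\le\frac\gamma{k+1}\,\lambda_k.
\end{equation}
Given $U$ with $N_k\ge1$, the variable $\xi_k$ has mean at most $2\rho$ and second moment at most $\rho/(bN_k)$. We have $\P(N_k\ge1)\le1\wedge\lambda_k$. Since $N_k$ is a sum of independent indicators, we also have
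\[
\E\frac{\mathbf 1\{N_k\ge1\}}{N_k}\le2\,\E\frac1{N_k+1}=2\int_0^1\E z^{N_k}\,dz\le2\int_0^1e^{-\lambda_k(1-z)}\,dz\le\frac2{\lambda_k}.
\]
Consequently,
\begin{equation}\label{eq:xi}
\E\xi_k\le2\rho(1\wedge\lambda_k),
\qquad
\E\xi_k^2\le\frac{2\rho^2}\gamma\Big(1\wedge\lambda_k\wedge\frac2{\lambda_k}\Big).
\end{equation}

Suppose that $\gamma\ge\frac12$. By \eqref{eq:ratio}, $\lambda_{k+1}\le\lambda_k/2$ for $k\ge\lfloor2\gamma\rfloor$. Split these $k$ according to whether $\lambda_k\le1$ or $\lambda_k>1$, and sum the two geometric series. This gives
\[
\E\max_k\xi_k^2\le\frac{2\rho^2}\gamma(2\gamma+2+4)\le28\rho^2.
\]
Suppose instead that $\gamma<\frac12$. Then $\lambda_{k+1}\le\gamma\lambda_k$ for all $k$, so at most one $\lambda_k$ lies in $(1,1/\gamma)$. By \eqref{eq:xi}, $\E\xi_k\le2\rho\min\{\lambda_k,1,(\gamma\lambda_k)^{-1/2}\}$. Hence
\[
\sum_k\E\xi_k\le2\rho\Big(2+1+\frac1{1-2^{-1/2}}\Big)<13\rho.
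\]
In both cases \eqref{eq:pool} follows. \QED

\subsection{Proof of Corollary~\ref{cor:st}}

\paragraph{Step 1: Reduction to $u$.}
Clearly $u\in\Pst$. For any $p\in\Pst$, rank the positive values $\dot p_i$ in nonincreasing order. Every permutation puts one of the $j$ largest values in a position $\ge j$. Therefore
\begin{equation}\label{eq:rank}
\text{the entry $q$ of rank $j$ satisfies $\dot q\le u_j$, that is, $L(q)\ge\log(j+1)$.}
\end{equation}
Hence $\rho(p)\le\rho(u)$ and $F_n(p)\le F_n(u)$. If $\hat p'$ is an independent copy of $\hat p$, then $\Delta_n(p)\le\E\nrm{\hat p-\hat p'}\le2\Delta_n(p)$. The middle term is nondecreasing in each $\dot p_j$, because the difference of two independent $\operatorname{Bernoulli}(q)$ variables increases in convex order with $\dot q$. Thus $\Delta_n(p)\le2\Delta_n(u)$. It follows that $\Delta_n(\Pst)\asymp\Delta_n(u)$ and, by Theorem~\ref{thm:rate}, that $R_n(\Pst)\asymp\Gamma_n(u)$.

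From now on, assume that $s\le t/e$ and $t\ell\ge1$. Here and in the next subsection we write
\[
\sigma:=\sqrt{s/n},\qquad g(x):=\frac x{\log(2+x^2)},
\]
so that $\Phi=1\wedge[\sigma(1+g(\tau))]$. The function $g$ is increasing, since $\log y+4/y>2$ for $y\ge2$. We have $\sigma\tau=t\ell/n$ and $\tau^2=(t/n)\ell^2e^\ell$. Thus $\log(2+\tau^2)\lesssim\ell(1\vee t/n)$, which gives
\begin{equation}\label{eq:tn}
\Phi\gtrsim1\wedge t/n.
\end{equation}

\paragraph{Step 2: The right side of \eqref{eq:BV} at $u$ has order $\Phi$.}
Write $y=\log(j+1)$ and $w_j=y/[n\log(2+y/(nu_j))]$. For $j+1=\lfloor e^{t\ell}\rfloor$ we have $t\ell/2\le y\le t\ell$ and $u_j\ge s/(t\ell)$. Hence $\sqrt{u_jy/n}\ge\sigma/\sqrt2$ and $w_j\ge\sigma g(\tau)/2$. This proves the lower bound.

For the upper bound we may assume that $t\le n$, by \eqref{eq:tn}. From $u_j\le s/y$ we get $\sqrt{u_jy/n}\le\sigma$ and $w_j\le\sigma g(y/\sqrt{sn})$. So $w_j\le4\sigma g(\tau)$ whenever $y\le4t\ell$. For the remaining $j$ we use the elementary bound
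\begin{equation}\label{eq:elem}
\frac x{\log(2+e^xt/n)}\le
\begin{cases}
2,&x\ge2\log(n/t),\\
3\log(n/t),&0<x<2\log(n/t).
\end{cases}
\end{equation}
Let $x=y/t>4\ell$. Since $u_j\le e^{-x}$, the term $w_j$ is at most $t/n$ times the left side of \eqref{eq:elem}. In the first case, $w_j\le2t/n\lesssim\Phi$. In the second case $n/t>e^{2\ell}$, and so
\[
\sigma=e^{-\ell/2}\sqrt{t/n}\ge(t/n)^{3/4}\gtrsim(t/n)\log(n/t)\gtrsim w_j.
\]

\paragraph{Step 3: The terms $\rho=\rho(u)$ and $F=F_n(u)$.}
If $t\ge1$, then $2^{-1/t}\ge\frac12$. If $t<1$, then $s=te^{-\ell}\le2^{-1/t}$. In both cases $\rho=u_1\asymp1\wedge s$.

Let $n\ge3\vee8t$ and $m=\lceil n/2\rceil$, so that $m\ge2\vee4t$. Then
\[
f_n(u_j)\le4^mu_j^m\le(16\rho)^{m/2}(j+1)^{-2}.
\]
Therefore $F\le1\wedge(16\rho)^{m/2}\le16\rho$.

\paragraph{Step 4: Conclusion.}
Suppose that $u_j>1/(2nj)$ for some $j$, as is always the case when $t\ge1$. Then $\Delta_n(u)\asymp\Phi$ by \eqref{eq:BV} and Step 2, and all the claims follow.

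Otherwise $t<1$, $s\asymp\rho\le1/(2n)$ and $\Delta_n(u)\asymp\frac1n\wedge\sum_ju_j$. It suffices to show that both $\Delta_n(u)$ and $\Phi$ are $\gtrsim\rho+F$, since both sides of the claimed formula then have order $\rho+F$. We have $\Delta_n(u)\gtrsim\rho$ and $\Phi\ge\sigma\gtrsim\rho$. By Step 3, this settles $n\ge8$. For $n<8$,
\[
F\le1\wedge n\sum_ju_j\lesssim\Delta_n(u).
\]
If $t\ge\frac14$, then $\Phi\gtrsim1$ by \eqref{eq:tn}. If $t<\frac14$, then $\sum_ju_j\le\sqrt\rho\sum_j(j+1)^{-2}\lesssim\sigma$. Either way, $F\lesssim\Phi$. \QED

\subsection{Proof of Theorem~\ref{thm:const}}

For $c>0$, define $K_c$, $\omega_c$ and $\nu_c$ by using $cL$ in place of $L$. The closure of $K_c(x)$ contains $x$, and $\KL xq$ is convex in $x$. Hence
\begin{equation}\label{eq:basic}
\nu_c\le\omega_c\le2\nu_c,\qquad\nu_c\le(1\vee c)\nu.
\end{equation}
The function $L$ is nonincreasing in $\dot q$, and its minimum is $\Lambda:=L(\frac12)\ge s$. Also, $L(q)\sim L(q')$ whenever $\dot q\sim\dot q'$. Lemma~\ref{lem:kl}(i) with $q=\frac12$ shows that $\nu\ge\sigma/2$ for large $n$. Thus $\zeta:=s^{1/4}/\sqrt n$ satisfies $\zeta=o(\nu)$. The error terms in Steps 1--5 are uniform in the sequence $p$ and in the points $q,q',x$.

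\paragraph{Step 1: Which empirical means occur.}
For $p\in\Pst$, let
\[
Z:=\sup_{j:\,0<p_j<1}\frac{n\KL{\hat p_j}{p_j}}{L(p_j)},
\]
with $Z=0$ if there is no such $j$. By \eqref{eq:rank} and Lemma~\ref{lem:kl}(iv), for $c>1$,
\[
\P(Z>c)\le2\int_0^\infty(y\vee e^\Lambda)^{-c}\,dy=\frac{2c}{c-1}e^{-(c-1)\Lambda}.
\]
Integrating this tail bound gives
\begin{equation}\label{eq:Z}
\E\big[Z\mathbf 1\{Z>c\}\big]=o(1)\qquad\text{for each fixed }c>1.
\end{equation}

For the other direction, call a set of $\lfloor e^{L(q)}/4\rfloor$ coordinates with parameter $q$ a \emph{$q$-block}. A sequence consisting of one or two blocks followed by zeros belongs to $\Pst$. Indeed, if the block with the larger $\dot q$ comes first, then each entry $q$ has a position $j\le e^{L(q)}/2$, so that $\log(j+1)\le L(q)$. We claim that for fixed $c<1$ and $q\in K_c(x)$,
\begin{equation}\label{eq:hit}
\P\big(\text{some $j$ in a given $q$-block has }|\hat p_j-x|\le\zeta\big)=1-o(1).
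\end{equation}
Let $\beta_x$ and $\beta_q$ be the probabilities of $|\hat p_j-x|\le\zeta$ when $p_j=x$ and when $p_j=q$. Chebyshev's inequality gives $\beta_x\ge1-1/(4\sqrt s)$. The data processing inequality gives
\[
cL(q)\ge n\KL xq\ge\KL{\beta_x}{\beta_q}\ge\beta_x\log(1/\beta_q)-\log2.
\]
So $\beta_q\ge e^{-(c+o(1))L(q)}$, and $\beta_q\lfloor e^{L(q)}/4\rfloor\to\infty$. Now \eqref{eq:hit} follows by independence.

\paragraph{Step 2: The risk of the EME.}
By \eqref{eq:basic}, $\nrm{\hat p-p}\le(1\vee Z)\nu$ almost surely. So \eqref{eq:Z} gives $\Delta_n(\Pst)\le(1+o(1))\nu$.

Fix $\theta\in(0,1)$, and choose $q\in K(x)$ with $|x-q|\ge\theta\nu$. By convexity, $q\in K_\theta(q+\theta(x-q))$. By \eqref{eq:hit}, the EME has risk at least $(1-o(1))(\theta^2\nu-\zeta)$ on a $q$-block. As $\theta$ is arbitrary, $\Delta_n(\Pst)\sim\nu$.

We have $\sigma\le\sqrt{t/n}$, and \eqref{eq:elem} with $x=\ell$ gives $\sigma g(\tau)\lesssim(t/n)\log(n/t)$ for large $n$. Corollary~\ref{cor:st} now shows that
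\begin{equation}\label{eq:nu}
\nu\asymp\sigma(1+g(\tau))\to0.
\end{equation}

\paragraph{Step 3: Contracting a pair.}
Fix $c>0$ and $\theta\in(0,1)$, and let $q,q'\in K_c(x)$ be distinct. By relabeling, and by reflecting all three points about $\frac12$ if necessary, we may assume that $\dot q\le\dot q'$ and $q<q'$. This forces $q<\frac12$. We may also assume that $q\le x\le q'$, since moving $x$ to the nearest point of $[q,q']$ increases neither divergence. Call such a triple \emph{normalized}. By \eqref{eq:basic} and \eqref{eq:nu}, it satisfies $q'\le\frac12+o(1)$.

For $\alpha\in(0,1)$, put $x_\alpha=q+\alpha(x-q)$ and $q'_\alpha=q+\alpha(q'-q)$. By joint convexity,
\[
\KL{x_\alpha}q\le\alpha\KL xq,\qquad\KL{x_\alpha}{q'_\alpha}\le\alpha\KL x{q'}.
\]
If $q'\le\frac12$, then $L(q')\le L(q'_\alpha)$. If $q'>\frac12$, then $L(q')\le(1+o(1))\Lambda\le(1+o(1))L(q'_\alpha)$. So for large $n$,
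\begin{equation}\label{eq:contract}
q\in K_{\alpha c}(x_\alpha),\qquad q'_\alpha\in K_{\alpha c/\theta}(x_\alpha).
\end{equation}
Taking $c=1/\theta$ and $\alpha=\theta^2$ shows that, for each fixed $c>1$ and all large $n$,
\begin{equation}\label{eq:omega}
\omega_c\le c^2\omega.
\end{equation}

\paragraph{Step 4: The minimax upper bound.}
Fix $c>1$, and let
\[
\tilde p_j:=\tfrac12\big(\inf K_c(\hat p_j)+\sup K_c(\hat p_j)\big).
\]
If $Z\le c$, then almost surely each $p_j$ lies in the closure of $K_c(\hat p_j)$. This includes the coordinates with $p_j\in\{0,1\}$, where $\hat p_j=p_j$. The error is then at most $\omega_c/2$. If $Z>c$, the error is at most
\[
\nrm{\tilde p-\hat p}+\nrm{\hat p-p}\le(c+Z)\nu\le2Z\omega.
\]
By \eqref{eq:Z} and \eqref{eq:omega}, $R_n(\Pst)\le(c^2/2+o(1))\omega$.

\paragraph{Step 5: The minimax lower bound.}
Fix $\theta\in(0,1)$, and take a normalized triple for $c=1$ with $q'-q\ge\theta\omega$. Put $y'=q'_{\theta^2}$ and $z'=x_{\theta^2}$. By \eqref{eq:contract}, $y'\in K_\theta(z')$. Define $y$ and $z$ as follows.
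\begin{itemize}
\item If $x_\theta\ge z'+2\zeta$, let $y=q$ and $z=x_\theta$.
\item Otherwise, let $y=z=z'+2\zeta$. In this case $x-q<2\zeta/(\theta-\theta^2)$, so $y=q+o(\omega)$. In particular, $0<y<y'$ for large $n$.
\end{itemize}
In both cases $y\in K_\theta(z)$, $z\ge z'+2\zeta$ and $y'-y\ge(\theta^3-o(1))\omega$.

Let $p\in\Pst$ consist of a $y$-block, a $y'$-block and zeros. By \eqref{eq:hit}, with probability $1-o(1)$ there are $i$ in the $y'$-block and $j$ in the $y$-block with
\[
\hat p_i\le z'+\zeta\le z-\zeta\le\hat p_j.
\]
Lemma~\ref{lem:inv} gives $R_n(\Pst)\ge R_n([p])\ge(\theta^3/2-o(1))\omega$. Letting $\theta\uparrow1$ here and $c\downarrow1$ in Step 4 proves (a).

\paragraph{Step 6: The three regimes.}
By (a), the ratio in (b) is asymptotic to $2\nu/\omega$, which lies in $[1,2]$ by \eqref{eq:basic}. Passing to subsequences, assume that $\tau\to\tau_0\in[0,\infty]$. Implied constants in this step may depend on the subsequence. To prove (b), we show that $\omega/\nu\to2$ if $\tau_0=0$, that $\omega/\nu\to1$ if $\tau_0=\infty$, and that $\omega/\nu$ stays away from both $1$ and $2$ otherwise. Part (c) is proved along the way.

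For a normalized triple with $c=1$, Lemma~\ref{lem:kl}(i) gives $(q'-x)^2\le2\sigma^2q'/\dot q'\le(2+o(1))\sigma^2$. Therefore
\begin{equation}\label{eq:gap}
\omega\le\nu+(\sqrt2+o(1))\sigma.
\end{equation}
Let $q_0:=s/(t\ell)$. Then
\[
q_0=\frac\sigma\tau=\frac{e^{-\ell}}\ell,\qquad
\ell\le\log\frac1{q_0}\le2\ell,\qquad
L(q_0)=t\ell=nq_0\tau^2.
\]
For the rest of the proof, choose $x$ and $q\in K(x)$ with $q\le\frac12$ and $x-q\sim\nu$. This is possible by symmetry and Lemma~\ref{lem:kl}(ii). Let $h$ be the function in Lemma~\ref{lem:kl}(iii).

\smallskip
\emph{Case $\tau_0=0$.} Here $\nu\asymp\sigma$ by \eqref{eq:nu}. We first show that $q/\sigma\to\infty$. If $q\lesssim\sigma$ along a subsequence, then Lemma~\ref{lem:kl}(iii) gives
\[
n\sigma\log(2+\sigma/q)\lesssim n\KL xq\le t\log(1/q)\le t\log(1/\sigma)+t\log(2+\sigma/q).
\]
We have $n\sigma=t\ell/\tau$ and $\log(1/\sigma)\le2\ell+\log(1/\tau)$. So the display implies $1/\tau\lesssim1+\log(1/\tau)$, which is impossible.

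Thus $x-q=o(q)$. Put $q'=2x-q$. Then $L(q')\sim L(q)$, and by \eqref{eq:int},
\begin{equation}\label{eq:quad}
\KL x{q'}\sim\KL xq\sim\frac{(x-q)^2}{2q(1-q)}.
\end{equation}
For each fixed $c>1$ we therefore have $q,q'\in K_c(x)$ eventually. By \eqref{eq:omega}, $c^2\omega\ge(2-o(1))\nu$. Hence $\omega\sim2\nu$.

Since $n\KL xq\le s/q$, \eqref{eq:quad} also gives $\nu\le(\sqrt2+o(1))\sigma$. If $t/s\to\infty$, then $q_0\to0$ and $\sigma=o(q_0)$. So $n\KL{q_0+a\sigma}{q_0}\sim\frac12a^2L(q_0)$ for fixed $a>0$. It follows that $\nu\sim\sqrt2\,\sigma$, which is the first half of (c).

\smallskip
\emph{Case $0<\tau_0<\infty$.} Here $\nu\asymp\sigma\asymp q_0\to0$. By Lemma~\ref{lem:kl}(iii), for fixed $a>0$,
\[
n\KL{q_0+a\sigma}{q_0}\sim L(q_0)\,h(a\tau_0)/\tau_0^2.
\]
Since $h(y)<y^2/2$ for $y>0$, some $a>\sqrt2$ satisfies $h(a\tau_0)<\tau_0^2$. Then $\nu\ge a\sigma$ eventually, and \eqref{eq:gap} gives $\limsup\omega/\nu\le1+\sqrt2/a<2$.

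Next let $q'=x+\eta\sigma$ with $\eta\in(0,1)$. Uniformly in $\eta$ we have $\dot q'\gtrsim q_0$, and hence
\[
\dot q'L(q')=s\wedge t\dot q'\log(1/\dot q')\gtrsim s.
\]
By Lemma~\ref{lem:kl}(i), $n\KL x{q'}\le2\eta^2s/\dot q'$. So $q'\in K(x)$ for a sufficiently small fixed $\eta$. Thus $\omega\ge x-q+\eta\sigma$, and $\liminf\omega/\nu>1$.

\smallskip
\emph{Case $\tau_0=\infty$.} By \eqref{eq:nu}, $\nu/\sigma\to\infty$, so \eqref{eq:gap} gives $\omega\sim\nu$. It remains to show that
\[
\nu\sim x_*:=\frac{t\ell}{2n\log\tau}=\frac{q_0\tau^2}{2\log\tau}.
\]
We know from \eqref{eq:nu} that $\nu\asymp x_*\to0$. For fixed $a\in(0,1)$, Lemma~\ref{lem:kl}(iii) gives
\[
n\KL{ax_*}{q_0}\sim nax_*\log(x_*/q_0)\sim aL(q_0).
\]
Since $q_0=o(x_*)$, this shows that $\nu\ge(1-o(1))x_*$.

For the reverse inequality, Lemma~\ref{lem:kl}(i) and $n\KL xq\le s/q$ give
\[
\frac xq\ge\frac{(x-q)^2}{2\sigma^2}\asymp\frac{\tau^2}{\log^2\tau}.
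\]
So $x\sim\nu$ and $\log(x/q)\ge(2-o(1))\log\tau$. By Lemma~\ref{lem:kl}(iii), $(1-o(1))nx\log(x/q)\le t\log(1/q)$. Hence
\[
(1-o(1))\frac{nx}t\le1+\frac{\log(1/x)}{\log(x/q)}\le(1+o(1))\frac{\log(\tau^2/x)}{2\log\tau}.
\]
Finally, $\tau^2=(t/n)\ell^2e^\ell$ shows that $\ell\to\infty$ and $\log\tau\lesssim\ell$. Therefore
\[
\log(\tau^2/x)=\log(1/q_0)+\log\log\tau+O(1)\sim\ell.
\]
This gives $\nu\le(1+o(1))x_*$, and completes the proofs of (b) and (c). \QED

\subsection{Auxiliary lemmas}\label{sec:aux}

\begin{lemma}[Largest inversion]\label{lem:inv}
For every $p\in[0,1]^\N$ and $n\ge1$,
\[
R_n([p])\ge\tfrac12\,\E\sup\{p_i-p_j:\ i,j\in\N,\ \hat p_i\le\hat p_j\},
\]
where the sample is drawn from $p$.
\end{lemma}

\begin{proof}
Fix an estimator $\tilde p$, an integer $d$, and a value of the whole sample. For a permutation $\pi$ of $[d]$, let $p^\pi$ be $p$ with its first $d$ entries permuted by $\pi$. Let $w(\pi)$ be the probability under $p^\pi$ of the observed first $d$ coordinates, and put
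\[
M(\pi):=\max_{j\le d}|\tilde p_j-p^\pi_j|,\qquad
I(\pi):=\max\{p^\pi_i-p^\pi_j:\ i,j\le d,\ \hat p_i\le\hat p_j\}.
\]
We claim that
\begin{equation}\label{eq:sum}
\sum_\pi w(\pi)\big(M(\pi)-\tfrac12I(\pi)\big)\ge0.
\end{equation}
For each $\pi$ with $M(\pi)<\frac12I(\pi)$, choose a pair $(i,j)$ attaining $I(\pi)$. Let $\pi'$ be obtained from $\pi$ by exchanging positions $i$ and $j$. This map has three properties.

First, $w(\pi')\ge w(\pi)$, by the monotone likelihood ratio property. Explicitly, let $\alpha=p^\pi_i>\beta=p^\pi_j$ and $m=n(\hat p_j-\hat p_i)\ge0$. Up to a common nonnegative factor, $w(\pi')$ equals $(\alpha(1-\beta))^m$ and $w(\pi)$ equals $(\beta(1-\alpha))^m$.

Second, $I(\pi')\le I(\pi)$. To see this, let $a,b\le d$ with $\hat p_a\le\hat p_b$. Put $a^*=i$ if $a\in\{i,j\}$, and $a^*=a$ otherwise. Put $b^*=j$ if $b\in\{i,j\}$, and $b^*=b$ otherwise. Then $\hat p_{a^*}\le\hat p_{b^*}$, and
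\[
p^{\pi'}_a-p^{\pi'}_b\le p^\pi_{a^*}-p^\pi_{b^*}\le I(\pi).
\]

Third, under $\pi'$ the errors at $i$ and $j$ are both at least $I(\pi)-M(\pi)>M(\pi)$, while all other errors in $[d]$ are at most $M(\pi)$. So $\pi'$ determines $\{i,j\}$ as the positions of its two largest errors, and the map $\pi\mapsto\pi'$ is injective.

The second and third properties give
\[
M(\pi')-\tfrac12I(\pi')\ge\tfrac12I(\pi)-M(\pi)>0.
\]
By the first property, each negative term of \eqref{eq:sum} is therefore offset by its own positive term. This proves \eqref{eq:sum}.

Now sum \eqref{eq:sum} over the values of the first $d$ coordinates of the sample. Then integrate over the other coordinates, whose law does not depend on $\pi$. The expectation of $I(\pi)$ under $p^\pi$ is the same for every $\pi$. Hence the average risk over the sequences $p^\pi$ is at least $\frac12\E I(\mathrm{id})$. Let $d\to\infty$ and use monotone convergence.
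\end{proof}

The next lemma is the random reflection argument of \citet{CKW}, stated for finite sets of coordinates.

\begin{lemma}[Independent choices]\label{lem:prod}
Let $B_1,B_2,\dots$ be disjoint finite subsets of $\N$. On each $B_r$, fix two parameter vectors at sup-distance at least $2\eps$. Let $P_{r,0}$ and $P_{r,1}$ be the corresponding laws of $n$ samples on $B_r$, with overlap $a_r:=\sum_zP_{r,0}(z)\wedge P_{r,1}(z)$. Draw $p$ by choosing one of the two vectors on each $B_r$ with independent fair coins, keeping all other coordinates fixed. Then every estimator satisfies
\[
\E\nrm{\tilde p-p}\ge\eps\Big(1-\exp\Big(-\frac12\sum_ra_r\Big)\Big).
\]
If $\sum_ra_r=\infty$ for all $n$, the possible values of $p$ do not form a learnable family. For a singleton with values $q\le\frac12$ and $1-q$, the overlap is at least $f_n(q)$.
\end{lemma}

\begin{proof}
An estimate with error less than $\eps$ determines the first $d$ coins. The data outside $B_1\cup\dots\cup B_d$ are independent of these coins and the data inside, taken together. So the largest probability of guessing all $d$ coins is
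\[
\prod_{r\le d}\frac12\sum_zP_{r,0}(z)\vee P_{r,1}(z)=\prod_{r\le d}\Big(1-\frac{a_r}2\Big).
\]
Letting $d\to\infty$ proves the inequality. If the family were learnable, the averaged risk would tend to $0$ by dominated convergence. For the last claim, note that an outcome with at least $n/2$ ones is no more likely under $q$ than under $1-q$.
\end{proof}

\begin{lemma}[Standard facts on the divergence]\label{lem:kl}
The function $D$ is jointly convex. For $q\in(0,1)$ and $x\in[0,1]$,
\begin{equation}\label{eq:int}
\KL xq=\int_q^x\frac{x-y}{y(1-y)}\,dy.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $\dfrac{(x-q)^2}{2(x\vee q)}\le\KL xq\le\dfrac{(x-q)^2}{q(1-q)}$.
\item[(ii)] $\KL{q-y}q\ge\KL{q+y}q$ for $0\le y\le q\le\frac12$.
\item[(iii)] For $q\le x<1$ and $h(y):=(1+y)\log(1+y)-y$,
\[
q\,h\Big(\frac{x-q}q\Big)\le\KL xq\le\frac q{1-x}\,h\Big(\frac{x-q}q\Big).
\]
\item[(iv)] If $n\hat q$ has law $\operatorname{Binomial}(n,q)$, then $\P(n\KL{\hat q}q\ge y)\le2e^{-y}$ for all $y\ge0$.
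\end{enumerate}
\end{lemma}

\begin{proof}
Joint convexity is the log-sum inequality, and \eqref{eq:int} is Taylor's formula. The lower bound in (i), and also (ii) and (iii), follow by bounding or comparing the denominators in \eqref{eq:int}. The upper bound in (i) is the bound by the $\chi^2$ divergence. Item (iv) is Chernoff's bound applied to each tail.
\end{proof}

\end{document}
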